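# Exact Robust Model Selection for Almost All Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Gaussian graphical model selection when every variable is observed through independent noise of unknown variance. For general graphs, the best available guarantee is that of Zahin, Anguluri, Sankar, Kosut and Dasarathy. It recovers the tree of biconnected components up to exchanges of leaves, and leaves every edge inside a component undetermined.

We show that, for generic parameters, these edges can usually be recovered. We give a selection rule that needs no information about the graph or the noise and returns the smallest possible list of candidate graphs. For every graph, we confine the remaining ambiguity to the neighborhood of an explicit vertex set. A Hall-type condition on non-edges is necessary for exact recovery of the graph, the precision matrix and the noise, and it is sufficient after a change of constant. At every edge density, a random graph on $p$ vertices is, with high probability, exactly recoverable if and only if it has minimum degree at least three and more than $p$ non-edges. We also give a finite sample guarantee. The rule is an exhaustive search, and we do not claim that it is efficient.

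## 1 Introduction

A Gaussian graphical model records conditional independence in the zero pattern of a precision matrix. Measurement noise destroys this pattern: adding an unknown diagonal matrix to the covariance typically makes its inverse dense. *Robust model selection* is the task of learning the original graph from such data.

Katiyar, Hoffmann and Caramanis [2] solved the problem for trees, up to exchanges of leaves with their neighbors. Zahin et al. [1] took up general graphs. Their main theorem [1, Theorem 3.2] recovers, under a faithfulness assumption, a class $[G]$ that records the biconnected components of $G$. Almost every graph is biconnected, however, and then $[G]$ consists of all biconnected graphs on the vertex set.

Zahin et al. also show that competing graphs in $[G]$ can reproduce the observed covariance exactly. We find that such competitors usually do so only on a null set of their own parameters. Once null sets are disregarded for all graphs alike, most of the ambiguity disappears. Our contributions are as follows.

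- We identify the smallest list of graphs that any generically correct method can return (Theorem 2.2), and give a rule, MiDE, that returns it.
- For every graph, we show that MiDE recovers the noise variances outside an explicit set $U$, and the precision matrix away from the neighborhood of $U$ (Theorem 3.2). For generic parameters, this theorem contains the main theorem of [1].
- We characterize exact recovery by a Hall-type condition, up to a constant factor (Theorem 3.4). The condition allows triangles and unbounded degrees.
- We determine when a random graph is exactly recoverable, at every density (Theorem 3.5). In particular, almost all graphs are.

### 1.1 Related Work

The results of [2] and their extensions [3, 4] concern trees. The closest work is [1]. All of these detect separation through relations among off-diagonal covariances. Sullivant, Talaska and Draisma [5] express the generic rank of any covariance submatrix as the size of a smallest separator, and Lugosi et al. [6] use this for structure learning. Theorem 3.2(a) rests on the same connection. Our other results need a different method, since a $\lceil p/2\rceil$-connected graph forces no off-diagonal minor to vanish.

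Graphical conditions that identify a *known* model with one latent variable appear in [7, 8]. Selecting a model of least dimension is also an established idea. The containment argument in Lemma A.1 is used for causal models by Asiaee et al. [9], who credit it to Dong et al.; see also [10]. Comparing tangent spaces at a generic point is Connelly's method in rigidity theory [11], which has been extended to unknown graphs in [12]. Lemma C.1 adapts the switching argument of Erdős and Sachs [13].

## 2 Preliminaries and Problem Statement

**Graph theory.** Let $G=(V,E)$ have $p\ge3$ vertices, and let $\bar E$ be its set of non-edges. We write $N(\cdot)$ and $N[\cdot]$ for open and closed neighborhoods, and $G_{ij}$ for $G$ with two distinct vertices $i,j$ deleted. A *midpoint* of a non-edge is a common neighbor of its ends. For $R\subseteq V$, put

$$Q_G(R)=\{q\in\bar E: q\text{ has a midpoint in }R\}.$$

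Let $\nu_G(A)$ be the size of a largest matching between $A$ and $V\setminus A$.

A *block* is the vertex set of a biconnected component or of a bridge. For connected $G$, the class $[G]$ of [1] consists of the graphs that have the same blocks as $G$ after some leaves are exchanged with their neighbors. A *loose triangle* is a block of three vertices, at least one of which has degree two in $G$.

**Gaussian graphical models.** The graph of a positive definite matrix $K$ has an edge $ab$ exactly when $K_{ab}\neq0$. We call $K$ *generic* if its diagonal and edge entries are algebraically independent over $\mathbb Q$. Almost every $K$ with a given graph is generic. We write $\Sigma=K^{-1}$, let $e_v$ be the standard basis vectors, and put $k_v=Ke_v$.

### 2.1 The Robust Model Selection Problem

We observe samples from $\mathcal N(0,\Sigma^o)$, where $\Sigma^o=K^{-1}+D$. The matrix $K$, its graph $G$ and the diagonal matrix $D\succeq0$ are unknown. An *explanation* of $\Sigma^o$ is a triple $(H,K',D')$ in which $K'\succ0$ has graph $H$, the matrix $D'\succeq0$ is diagonal, and $\Sigma^o=K'^{-1}+D'$.

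Taking $D'=0$ always gives an explanation, so we need a way to rank them. For $y,z\in\mathbb R^V$, define $y\odot z\in\mathbb R^{\bar E}$ by

$$(y\odot z)_{ab}=\tfrac12(y_az_b+y_bz_a).$$

Let $J_G$ be the $\bar E\times V$ matrix with columns $c_v=k_v\odot k_v$. Its $(ab,v)$ entry is $K_{av}K_{bv}$. Up to sign, this is the first-order effect of noise at $v$ on the missing entry $ab$. With the rank taken at a generic $K$, put

$$\dim(G)=|E|+\operatorname{rank}J_G .$$

Lemma A.1 shows that this is the number of degrees of freedom in the off-diagonal entries of $\Sigma^o$.

**Definition 2.1.** An explanation $(H,K',D')$ is *minimal* if it minimizes $\dim(H)$ among all explanations. The graph $G$ is *identifiable* if, for almost every $(K,D)$, the only minimal explanation is $(G,K,D)$.

The competing graph $H$ is unrestricted.

### 2.2 An Identifiability Result

Our first result justifies this definition and sets the limits on recovery. It is proved in Appendix E.

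**Theorem 2.2 (Limits of identifiability).**

(a) Consider a Borel rule that maps covariance matrices to sets of graphs. Suppose that, for every graph, its output contains that graph for almost all parameters. Then, for every $G$ and almost every $(K,D)$, its output contains the graph of every minimal explanation.

(b) If $G$ is identifiable, then $\operatorname{rank}J_G=p$, and hence $|Q_G(R)|\ge|R|$ for all $R\subseteq V$. Moreover, $G$ has minimum degree at least three and more than $p$ non-edges.

For example, let $G$ be a tree and $D\succ0$. The columns of $J_G$ have disjoint supports, so its rank is the number of non-leaves. Moving the noise at a vertex of degree two into the signal joins its two neighbors. This adds one edge and removes one nonzero column, so the dimension does not increase. Thus a loose triangle cannot in general be distinguished from a path, although the two give different classes $[G]$.

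### 2.3 The MiDE Algorithm

Our rule is called MiDE, for Minimum-Dimension Explanations. In the population setting its input is $\Sigma^o$.

1. For each graph $H$ on $V$, decide whether there is a diagonal $D'\succeq0$ such that $\Sigma^o-D'$ is positive definite and its inverse has graph $H$.
2. Among the graphs that pass, return those of least dimension, together with their explanations.

Step 1 is a system of polynomial equations and inequalities in $p$ unknowns, so it can be decided by quantifier elimination.

## 3 Performance Analysis of MiDE in the Population Setting

We first describe the vertices at which ambiguity can occur. Let $P_v=\operatorname{span}(e_v,k_v)$, and let $P_i\odot P_j$ be the span of the vectors $y\odot z$ with $y\in P_i$ and $z\in P_j$.

**Definition 3.1 (Firm vertices).** Let $K$ be generic. A vertex $w$ is *firm* if, for all distinct $i,j\in V\setminus\{w\}$,

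$$c_w\notin\operatorname{span}\{c_v:v\ne w\}+P_i\odot P_j .$$

Let $B$ be the set of vertices that are not firm. Let $U$ consist of $B$ and every vertex $w$ having a neighbor $j$ such that all non-edges between $N[w]$ and $N(j)$ belong to $Q_G(B)$.

These sets depend only on $G$. They can be found in randomized polynomial time by computing ranks at random edge weights. We now state our main result.

**Theorem 3.2.** Let $G$ be any graph, let $K$ be generic with graph $G$, and let $D\succeq0$ be any diagonal matrix. Then MiDE returns $(G,K,D)$, and every explanation $(H,K',D')$ that it returns has the following properties.

(a) $\nu_H=\nu_G$. If $G$ is connected and neither graph has a loose triangle, then $H\in[G]$.

(b) $D'_{vv}=D_{vv}$ for every $v\notin U$. Also, $K'_{ab}=K_{ab}$ unless $a,b\in N[C]$ for some connected component $C$ of the subgraph induced by $U$.

(c) If every vertex is firm, then $(H,K',D')=(G,K,D)$.

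**Proof Outline.** A minimal competitor defines the same algebraic variety as $G$. Ranks of off-diagonal submatrices then give (a). Equality of tangent spaces gives one linear relation for each edge of $H$. Summing these relations around each vertex shows that, at a firm vertex $w$, the difference $D_{ww}-D'_{ww}$ is either $0$ or $1/K'_{ww}$. The second value forces $w\in U$. The proof is in Appendix A.

**Remark 3.3 (Comparison with [1]).** Let $\rho_{ab}$ denote correlations, and put $d_{ab}=-\log|\rho_{ab}|$ and $d_a^{\{a,b,c\}}=(d_{ab}+d_{ac}-d_{bc})/2$. Assumption 3.1 of [1] forbids the identity $d_a^T+d_b^{T'}=d_{ab}$ for triplets $T,T'$ in which no single vertex separates all three pairs and no member separates the other two.

Suppose a block contains distinct vertices $a,b,v$, and $v$ has a neighbor $z$ outside the block. Then $d_{az}-d_{bz}=d_{av}-d_{bv}$. This is the forbidden identity for $T=\{a,b,v\}$ and $T'=\{a,b,z\}$. As stated, the assumption can therefore hold for a connected graph only if it is a tree or is biconnected.

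For $p\ge4$, such graphs have no loose triangle. Discarding the outputs that have one, we obtain from (a) the conclusion of [1, Theorem 3.2] for generic $K$. Part (a) also covers graphs with both cycles and cut vertices, and (b) and (c) recover the inside of the blocks.

The next result turns firmness into counting.

**Theorem 3.4 (Graph conditions).**

(a) Every vertex that is not firm lies in a set $R$ such that the non-edges in $Q_G(R)$ can be assigned to midpoints in $R$, at most six to each.

(b) A vertex is firm if three of its edges lie on no cycle of length at most four.

(c) Every vertex is firm, and hence $G$ is identifiable, under either of the following conditions:

$$|Q_G(R)|>6|R|\quad\text{for all nonempty }R\subseteq V;\tag{H1}$$

$$|Q_{G_{ij}}(R)|\ge\tfrac65|R|+2\quad\text{for all }i\ne j\text{ and nonempty }R\subseteq V\setminus\{i,j\}.\tag{H2}$$

(d) If $6/5$ in (H2) is replaced by a number below $7/6$, the condition no longer implies identifiability, whatever the additive constant.

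**Proof Outline.** In a linear relation among the columns of $J_G$, each non-edge forces two leading monomials to coincide. We show that these coincidences form a graph whose blocks are edges or cycles of length at least six. This bounds the number of non-edges involved. The proof is in Appendix B.

By Theorem 2.2(b), Hall's condition with constant $1$ is necessary. Condition (H1) holds whenever each non-edge has at most $\kappa$ midpoints and each neighborhood contains more than $6\kappa$ non-edges. This covers, for instance, all Paley graphs on at least $29$ vertices.

The set $U$ cannot be reduced in general. For a tree, it consists of the vertices of degree at most two and the neighbors of leaves. When $D\succ0$, the noise variance at each of these is ambiguous, by the noise transfer of Section 2.2 and by [2, Theorem 1].

For random graphs, the last two necessary conditions of Theorem 2.2(b) are sufficient.

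**Theorem 3.5 (Random graphs).** Let $\alpha=\alpha(p)\in[0,1]$ be arbitrary, and let $G$ contain each edge independently with probability $\alpha$. With probability tending to one as $p\to\infty$, the graph $G$ is identifiable if and only if it has minimum degree at least three and more than $p$ non-edges.

The proof is in Appendix C. By the classical threshold for minimum degree [14], exact recovery holds with high probability whenever, for some fixed $\epsilon>0$,

$$\frac{\log p+2\log\log p+\omega(1)}{p}\ \le\ \alpha\ \le\ 1-\frac{2+\epsilon}{p}.$$

Both ends are sharp. Throughout this range $G$ is biconnected with high probability, so $[G]$ determines none of its edges.

## 4 Performance Analysis of MiDE in the Finite Sample Setting

Let $\mathcal M_H$ be the set of covariance matrices that have an explanation with graph $H$. It is invariant under rescaling of the variables, so it contains $\Sigma^o$ exactly when it contains the correlation matrix $\rho$ of $\Sigma^o$. Distances in this section are in the entrywise maximum norm.

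Given $n$ independent samples and $\tau\in(0,1)$, put $\epsilon_n=C_0\sqrt{\log(p/\tau)/n}$ for a sufficiently large absolute constant $C_0$. We change Step 1 so that $H$ passes if the sample correlation matrix $\hat\rho$ is within distance $\epsilon_n$ of $\mathcal M_H$. Define the margin

$$\eta=\min\Big(\{1\}\cup\{\operatorname{dist}(\rho,\mathcal M_H):\dim(H)\le\dim(G),\ \rho\notin\mathcal M_H\}\Big).$$

**Theorem 4.1.** For every $G$ and almost every $(K,D)$, we have $\eta>0$. For such parameters and $n>4C_0^2\eta^{-2}\log(p/\tau)$, with probability at least $1-\tau$ the rule returns exactly the graphs of the minimal explanations. In particular, it returns only $G$ if every vertex is firm.

**Remark 4.2.** The margin plays the role of the strong faithfulness constants in [1]. It depends on the model and can be small. We prove no uniform lower bound on it.

## 5 Conclusion and Future Directions

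**Conclusion.** For generic parameters, unknown independent noise can hide the model only near an explicit set of vertices. This set is empty when the neighborhoods contain enough non-edges, which is the case for almost all graphs.

**Future Directions.** The main open question is whether the exhaustive search can be replaced by an efficient method with a quantitative margin, for example on dense random graphs. It also remains to find the best constant in (H2), which lies between $7/6$ and $6/5$, and to give an exact combinatorial description of the identifiable graphs.

# Appendix

## A Correctness of MiDE

Let $\mathcal L_H$ be the space of symmetric matrices that vanish on the non-edges of $H$. Let $\pi$ send an invertible matrix to the off-diagonal part of its inverse, and let $\mathcal V_H$ be the complex Zariski closure of $\pi(\mathcal L_H)$. This variety is irreducible and defined over $\mathbb Q$. Throughout this appendix $K$ is generic, and $\Sigma'=K'^{-1}$.

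**Lemma A.1.** We have $\dim\mathcal V_G=\dim(G)$, and $(G,K,D)$ is minimal. Every minimal explanation satisfies $\mathcal V_H=\mathcal V_G$ and

$$\Sigma'\mathcal L_H\Sigma'\subseteq\Sigma\mathcal L_G\Sigma+\{\text{diagonal matrices}\}.\tag{1}$$

*Proof.* The differential of $\pi$ at $K$ sends $X\in\mathcal L_G$ to the off-diagonal part of $-\Sigma X\Sigma$. Its kernel consists of the matrices $K\operatorname{diag}(\delta)K$ that lie in $\mathcal L_G$, that is, those with $J_G\delta=0$. Its rank is therefore $(p+|E|)-(p-\operatorname{rank}J_G)=\dim(G)$. The generic rank of the differential is the dimension of $\mathcal V_G$.

Put $\sigma=\pi(K)$. By genericity, a rational polynomial that vanishes at $\sigma$ vanishes on $\mathcal V_G$. Every explanation has $\pi(K')=\sigma$, so $\sigma\in\mathcal V_H$ and hence $\mathcal V_G\subseteq\mathcal V_H$. Thus $\dim(H)\ge\dim(G)$, and by irreducibility equality forces $\mathcal V_H=\mathcal V_G$.

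The singular locus of $\mathcal V_G$ is a proper subvariety defined over $\mathbb Q$, so $\sigma$ is a smooth point. Its tangent space is therefore the image of the differential at $K$. If $\mathcal V_H=\mathcal V_G$, this space contains the image of $\mathcal L_H$ under the differential at $K'$, whether or not $K'$ is generic. This is (1). ∎

**Proof of Theorem 3.2(a).** Write $A^c=V\setminus A$. From $\Sigma K=I$ we get $\Sigma_{A,A^c}K_{A^c,A^c}=-\Sigma_{A,A}K_{A,A^c}$. Hence $\Sigma_{A,A^c}$ and $K_{A,A^c}$ have the same rank. The nonzero entries of $K_{A,A^c}$ are algebraically independent, so this rank is $\nu_G(A)$. Thus $\nu_G(A)$ is the generic rank of the $A\times A^c$ submatrix on $\mathcal V_G$, and Lemma A.1 gives $\nu_H=\nu_G$.

Now assume that $G$ is connected and neither graph has a loose triangle. Since $\nu_H$ is positive on all nonempty proper subsets, $H$ is connected. The following observations apply to both graphs.

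Call a non-leaf together with its adjacent leaves a *family*. We claim that $\nu(\{u,v\})=1$ exactly when $u$ and $v$ belong to the same family. By König's theorem, $\nu(\{u,v\})=1$ means that one vertex meets all edges leaving $\{u,v\}$. This happens exactly when one of $u,v$ is a leaf attached to the other, or both are leaves with a common neighbor, or both have degree two in a loose triangle. The last case is excluded. So $G$ and $H$ have the same families.

Exchanging a leaf with its neighbor does not change $\nu$. Indeed, if a cut separates the two, some maximum matching across it uses the edge between them. We may therefore assume that $G$ and $H$ have the same leaves.

Let $v$ be a non-leaf, and partition $V\setminus\{v\}$ into nonempty sets $A,A'$. We claim that no edge joins $A$ to $A'$ exactly when $\nu(A)=\nu(A')=1$. If there is no such edge, then $v$ meets all edges of both cuts. Conversely, suppose both values are $1$ and $aa'$ is an edge from $A$ to $A'$. Then $\nu(A)=1$ gives $N(v)\cap A\subseteq\{a\}$, and likewise $N(v)\cap A'\subseteq\{a'\}$. So $N(v)=\{a,a'\}$, and $aa'$ is the only such edge. Then $\{v,a,a'\}$ is a loose triangle, a contradiction.

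It follows that $G-v$ and $H-v$ have the same components for every $v$. The blocks are the maximal sets in which no pair is separated by a third vertex, so the two graphs have the same blocks. ∎

**Proof of Theorem 3.2(b).** Put $\Delta=D-D'$, with diagonal entries $\Delta_v$, so that $\Sigma'=\Sigma+\Delta$. Define

$$y_v=K\Sigma'e_v=e_v+\Delta_vk_v\in P_v .$$

Multiply (1) by $K$ on both sides and restrict to $\bar E$. For every edge $ij$ of $H$, this gives

$$y_i\odot y_j\in\mathcal T:=\operatorname{span}\{c_v:v\in V\}.$$

Since $\Sigma'K'=I$, we also have

$$\sum_iK'_{ij}\,y_i=k_j .\tag{2}$$

Both $e_j\odot e_j$ and $e_j\odot k_j$ are zero. Hence $k_j\odot y_j=\Delta_jc_j$ and $y_j\odot y_j=\Delta_j^2c_j$. Taking the $\odot$-product of (2) with $y_j$ gives

$$\sum_{i\in N_H(j)}K'_{ij}\;y_i\odot y_j=\Delta_j\,(1-\Delta_jK'_{jj})\,c_j .\tag{3}$$

Let $w$ be firm. There is a linear functional $\lambda_w$ on $\mathcal T$ with $\lambda_w(c_w)=1$ and $\lambda_w(c_v)=0$ for $v\ne w$. By Definition 3.1, it vanishes on $y_i\odot y_j$ for every edge $ij$ of $H$ that avoids $w$.

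Apply $\lambda_w$ to (3) with $j\in N_H(w)$. Only the term $i=w$ remains, so $\lambda_w(y_w\odot y_j)=0$ as well. Now apply $\lambda_w$ to (3) with $j=w$. We obtain

$$\Delta_w(1-\Delta_wK'_{ww})=0 .\tag{4}$$

This reasoning applies to every firm vertex. So, for every edge $ij$ of $H$, the vector $y_i\odot y_j$ lies in $\operatorname{span}\{c_v:v\in B\}$ and is supported on $Q_G(B)$.

Suppose $w$ is firm and $\Delta_w\neq0$. By (4), $\Delta_w=1/K'_{ww}>0$. Equation (2) at $w$ becomes

$$K'_{ww}e_w+\sum_{j\in N_H(w)}K'_{jw}\,y_j=0 .$$

Its $w$-th coordinate shows that some $j\in N_H(w)$ has $\Delta_jK_{wj}\ne0$. In particular, $j$ is a neighbor of $w$ in $G$.

Let $ab$ be a non-edge of $G$ with $a\in N[w]$ and $b\in N(j)$. Then $a\ne j$ and $b\notin\{w,j\}$, so

$$2(y_w\odot y_j)_{ab}=\begin{cases}(1+\Delta_wK_{ww})\,\Delta_jK_{bj},&a=w,\\ \Delta_w\Delta_j\,(K_{aw}K_{bj}+K_{bw}K_{aj}),&a\ne w.\end{cases}$$

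The first expression is nonzero because $\Delta_w>0$, and the second is nonzero because $K$ is generic. Hence $ab\in Q_G(B)$, which proves that $w\in U$. So $\Delta$ is supported on $U$.

Finally, $\det(I+K_{UU}\Delta_{UU})=\det(K\Sigma')\ne0$, and the Woodbury identity gives

$$K'=K-K_{VU}\,\Delta_{UU}(I+K_{UU}\Delta_{UU})^{-1}K_{UV}.$$

The matrix $\Delta_{UU}(I+K_{UU}\Delta_{UU})^{-1}$ is block diagonal along the components $C$ of the subgraph induced by $U$. Thus $K'-K$ is supported on the union of the sets $N[C]\times N[C]$. ∎

**Proof of Theorem 3.2(c).** Suppose $B=\emptyset$ and $w\in U$, with $j$ as in Definition 3.1. There is no non-edge between $N[w]$ and $N(j)$. Hence $N(j)\subseteq N[w]$, and so $N(j)$ is a clique. Then $c_j=0$, which contradicts the firmness of $j$. Thus $U=\emptyset$, and (b) applies. ∎

## B Graph Conditions for Firmness

Replace the edge entries of $K$ by indeterminates $x_{ab}=x_{ba}$, and set all other entries to zero. This includes the diagonal, which affects neither $c_v$ nor $P_v$.

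For a midpoint $u$ of $q=ab$, let $\varepsilon(u,q)\in\mathbb Z^E$ be the exponent vector of $x_{ua}x_{ub}$. Let $\partial:\mathbb Z^E\to\mathbb Z^V$ be the linear map sending an edge $ab$ to $e_a+e_b$. Thus $\partial\varepsilon(u,ab)=2e_u+e_a+e_b$.

As in tropical geometry, we will record which leading monomials cancel in a polynomial identity. The following lemma describes the possible patterns.

**Lemma B.1.** Let $R\subseteq V$ be nonempty, and let $\gamma_u\in\mathbb Z^E$ for $u\in R$. Let $\Gamma$ be a loopless multigraph on $R$ whose edges are labeled by distinct non-edges of $G$. Suppose that, whenever $uu'$ has label $q$, both $u$ and $u'$ are midpoints of $q$ and

$$\gamma_u+\varepsilon(u,q)=\gamma_{u'}+\varepsilon(u',q).\tag{5}$$

Then $\partial\gamma_u+2e_u$ is constant on each component of $\Gamma$. Every block of $\Gamma$ is an edge or a cycle of length at least six. In particular, $\Gamma$ has at most $\frac65(|R|-1)$ edges.

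*Proof.* Applying $\partial$ to (5) gives the first claim.

Consider a cycle $u_1,\dots,u_\ell$ with $\ell\ge2$, vertex set $X$, and label $q_t$ on $u_tu_{t+1}$. Summing (5) around it gives

$$\sum_t\big(\varepsilon(u_t,q_t)-\varepsilon(u_t,q_{t-1})\big)=0 .$$

We claim that all its labels lie inside $X$. For $a\notin X$, the coordinate $au_t$ shows that $a\in q_t$ if and only if $a\in q_{t-1}$. So if $a$ lies in one label, it lies in all of them and is adjacent to all of $X$. The other end of $q_1$ is not adjacent to $a$. It is therefore outside $X$ too, and lies in every label. Then $q_1=q_2$, a contradiction.

Each $u_t$ is adjacent in $G$ to every vertex of $q_{t-1}\cup q_t$, which is a subset of $X$ of size at least three. So $X$ contains at least $3\ell/2$ edges and at least $\ell$ non-edges. Hence $5\ell/2\le\binom\ell2$, that is, $\ell\ge6$.

A block that is neither an edge nor a cycle contains three internally disjoint paths $S_1,S_2,S_3$ between two vertices $u,z$. The labels on $S_1$ lie inside both $V(S_1\cup S_2)$ and $V(S_1\cup S_3)$, and hence inside $V(S_1)$. Summing (5) along $S_1$ shows that $\gamma_u-\gamma_z$ is supported on pairs inside $V(S_1)$. The same holds for $S_2$, so $\gamma_u-\gamma_z$ is supported on the single pair $uz$. Then $\partial(\gamma_u-\gamma_z)$ is a multiple of $e_u+e_z$. By the first claim it equals $2e_z-2e_u$, a contradiction.

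A block on $\ell$ vertices thus has at most $\frac65(\ell-1)$ edges. The numbers $\ell-1$ sum to at most $|R|-1$ over all blocks. ∎

Suppose now that $w$ is not firm, as witnessed by $i,j$. Clearing denominators, we obtain a set $R\subseteq V\setminus\{i,j\}$ containing $w$, and nonzero polynomials $\delta_u$, such that

$$\sum_{u\in R}\delta_u\,x_{ua}x_{ub}=s_{ab}\qquad(ab\in\bar E).\tag{6}$$

Here $s$ is a combination, with polynomial coefficients, of the six vectors

$$c_i,\quad c_j,\quad k_i\odot k_j,\quad e_i\odot k_j,\quad k_i\odot e_j,\quad e_i\odot e_j.$$

Call a non-edge *inner* if it avoids $i$ and $j$. Let $\mathbb F$ be the field generated by the variables of the edges at $i$ or $j$. Evaluating the six vectors gives two facts.

- **(S1)** The polynomials $s_q$, for inner $q$, span a space of dimension at most three over $\mathbb F$. Only the first three vectors contribute, and their entries lie in $\mathbb F$.
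- **(S2)** There is a polynomial $\theta$ such that $s_{ia}=\theta x_{ja}$ for all non-edges $ia$ with $a\ne j$. Only $c_j$ and $e_i\odot k_j$ contribute. The same holds with $i$ and $j$ interchanged.

**Proof of Theorem 3.4(a).** We assign the non-edges of $Q_G(R)$, for the set $R$ in (6).

*Inner non-edges.* View (6) as an identity over $\mathbb F$ in the variables of $G_{ij}$. Fix a monomial order, and let $\gamma_u$ be the leading exponent of $\delta_u$. For each inner $q\in Q_G(R)$, the largest leading monomial in (6) belongs to at least two terms. If it belongs to two terms on the left, join their midpoints by an edge labeled $q$. Otherwise it belongs to $s_q$ and to the term of some $u$, and we say that $q$ *hangs* at $u$. Lemma B.1 applies to the resulting graph $\Gamma$.

If $ab$ hangs at $u$, then $\partial$ maps the leading exponent of $s_{ab}$ to $(\partial\gamma_u+2e_u)+e_a+e_b$. So the non-edges hanging in one component of $\Gamma$ give polynomials with distinct leading exponents. These are linearly independent over $\mathbb F$, and by (S1) there are at most three.

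Root each component at a vertex where the most non-edges hang. At most one then hangs at any other vertex. Assign each hanging non-edge to the vertex where it hangs. In each block, assign every edge to an endpoint other than the block's vertex nearest the root. A non-root vertex receives edges from only one block, and so receives at most two. Thus every vertex receives at most three inner non-edges.

*Non-edges $ia$ with $a\ne j$.* By (S2), equation (6) reads

$$\sum_{u\in R\cap N(i)}(\delta_ux_{ui})\,x_{ua}-\theta x_{ja}=0 .$$

Use a monomial order on all the variables. For each such non-edge in $Q_G(R)$, join two indices whose terms are nonzero and have the same leading monomial, and label this edge $a$. The indices lie in $N(i)\cup\{j\}$, while the labels are distinct and lie outside that set.

A cycle would give $\prod_t x_{u_ta_t}=\prod_t x_{u_{t+1}a_t}$ with all the variables distinct, which is impossible. So the graph is a forest. Root its components, using $j$ as a root if it occurs, and assign each edge to its endpoint farther from the root. Every vertex of $R$ receives at most one non-edge.

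The non-edges $ja$ with $a\ne i$ are treated in the same way. If $ij\in Q_G(R)$, assign it to any midpoint in $R$. The total at each vertex is at most $3+1+1+1=6$. ∎

**Proof of Theorem 3.4(b).** Let the three edges be $wa_1,wa_2,wa_3$. The three pairs among $a_1,a_2,a_3$ are non-edges on which $c_w$ is nonzero. For $v\ne w$, the set $N[v]$ contains at most one $a_t$. Hence $c_v$ vanishes on all three pairs. Since $P_v$ is supported on $N[v]$, for any $i,j\ne w$ the whole space $P_i\odot P_j$ vanishes on at least two of the pairs. So $w$ is firm. ∎

**Lemma B.2.** If some vertex is not firm, then for some $i,j$ the columns of $J_{G_{ij}}$ become linearly dependent after at most three rows are deleted.

*Proof.* Work with (6) on the inner non-edges, over $\mathbb F$. Grade polynomials by giving $x_{ab}$ the degree $e_a+e_b$, and order degrees lexicographically. Let $\omega$ be the maximum, over $u\in R$, of $2e_u$ plus the top degree of $\delta_u$. Let $\delta^*_u$ be the component of $\delta_u$ of degree $\omega-2e_u$. Then $\delta^*\neq0$.

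The polynomial $s_{ab}$ has no component of degree above $\omega+e_a+e_b$. Its component of that degree is $\sum_u\delta_u^*x_{ua}x_{ub}$. The rows in which this sum is nonzero therefore give polynomials $s_{ab}$ with distinct top degrees. By (S1), there are at most three such rows. After they are deleted, $\delta^*$ is a kernel vector. ∎

**Proof of Theorem 3.4(c).** Under (H1), no set $R$ as in part (a) exists.

For (H2), suppose that some vertex is not firm. Take a polynomial kernel vector from Lemma B.2, with support $R$. Every undeleted row in $Q_{G_{ij}}(R)$ has two terms with the same leading monomial. Lemma B.1, applied to $G_{ij}$, gives

$$|Q_{G_{ij}}(R)|\le3+\tfrac65(|R|-1)<\tfrac65|R|+2,$$

which contradicts (H2). ∎

**Proof of Theorem 3.4(d).** The triangular prism is the graph on $\mathbb Z_6$ whose non-edges are the pairs $\{t,t+1\}$. This non-edge has the midpoints $t+3$ and $t+4$. The determinant of the prism's matrix $J$ is therefore

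$$\pm\Big(\prod_t x_{t,t+3}\,x_{t+1,t+3}-\prod_t x_{t,t+4}\,x_{t+1,t+4}\Big)=0 .$$

Take $m$ disjoint prisms, and a further set $W$ of $2m-2$ vertices whose only internal non-edges form a perfect matching. Join every vertex of $W$ to every prism vertex. The $6m$ prism columns of $J_G$ are supported on the non-edges inside the prisms and the $m-1$ non-edges inside $W$. Their rank is at most $5m+(m-1)<6m$. By Theorem 2.2(b), $G$ is not identifiable.

Now delete any two vertices $i,j$. If a nonempty set $R$ avoids $W$, then $|R|\le6m$ and $|Q_{G_{ij}}(R)|\ge(|R|-4)+(m-3)$. If $R$ meets $W$, then $|R|<8m$ and $|Q_{G_{ij}}(R)|\ge36\binom{m-2}{2}$. For each $\beta<7/6$, it follows that $|Q_{G_{ij}}(R)|-\beta|R|\to\infty$ as $m\to\infty$, uniformly in $i$, $j$ and $R$. ∎

## C Random Graphs

The dense threshold requires an exact rank computation.

**Lemma C.1.** Let $G$ have $r$ vertices, each in at most $h\ge1$ non-edges, and suppose $r\ge(2h+1)^7$. Then any set $I$ of at most $r$ rows of $J_G$ is linearly independent.

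*Proof.* For an injection $\phi:I\to V$, form a multigraph on $V\sqcup I$. Its blue edges are the non-edges of $G$, together with edges from each $q\in I$ to its two ends. Its red edges join each $q$ to $\phi(q)$. All degrees are at most $2h+1$. Call a cycle *bad* if it has length at most five and contains a red edge. Parallel edges count as a cycle of length two.

Choose $\phi$ to minimize lexicographically the numbers of bad cycles of lengths $2,3,4,5$. Suppose a shortest bad cycle has length $\ell$ and contains the red edge $qv$. By the bound on $r$, some $v'\in V$ is at distance at least seven from $v$. Replace $qv$ by $qv'$. If $v'=\phi(q')$ for some $q'$, also replace $q'v'$ by $q'v$.

The sets $\{q,v\}$ and $\{q',v'\}$ were at distance at least five. So a new bad cycle must consist of both new edges, an old path from $q$ to $v$, and an old path from $q'$ to $v'$. Each of these paths formed a bad cycle with a removed edge, so the new cycle has length at least $2\ell$. The switch also destroys a bad cycle of length $\ell$, which contradicts the choice of $\phi$. Hence there is no bad cycle.

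In particular, each $\phi(q)$ is a midpoint of $q$. Set $x_{a\phi(q)}=1$ for $a\in q\in I$, and set all other variables to zero. Suppose the entry in row $q=ab\in I$ and column $v$ is nonzero. Then there are paths $v\,q'\,a$ and $v\,q''\,b$, each with one red edge and one blue edge. If $q'\ne q''$, they form a bad cycle with $ab$. So $q'=q''$, and this forces $q'=q$ and $v=\phi(q)$.

Each row $q\in I$ thus has exactly one nonzero entry, in column $\phi(q)$. The rows are independent at this specialization, and hence generically. ∎

**Proof of Theorem 3.5.** Necessity is Theorem 2.2(b). We show that, with high probability, the two conditions imply that every vertex is firm. Put $L=\log^2p$. By passing to subsequences, it suffices to treat four ranges.

*Range 1: $p\alpha\le\frac12\log p$.* With high probability there is an isolated vertex [14], so there is nothing to prove.

*Range 2: $\frac12\log p\le p\alpha\le L$.* Call a cycle short if its length is at most four. Two distinct short cycles through a common vertex form a graph with at most eight edges and more edges than vertices. The expected number of such subgraphs is $O(L^8/p)$. The expected number of vertices of degree at most four on a short cycle is $O(L^6e^{-p\alpha})=O(L^6p^{-1/2})$. With high probability neither occurs. Every vertex of degree at least three is then firm by Theorem 3.4(b).

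*Range 3: $L/p\le\alpha\le1-L/p$.* By Chernoff bounds and a union bound, with high probability every degree is at least $p\alpha/2$, and every pair has at most $\kappa=6(p\alpha^2+\log p)$ common neighbors. Conditionally on a neighborhood of size at least $p\alpha/2$, the number of non-edges inside it is binomial with mean at least $(1-\alpha)p^2\alpha^2/10$, which is much larger than $\log p$. With high probability, every neighborhood therefore contains at least $(1-\alpha)p^2\alpha^2/20$ non-edges. For all nonempty $R$, double counting gives

$$\frac{|Q_G(R)|}{|R|}\ge\frac{(1-\alpha)p^2\alpha^2}{20\kappa}\ge\frac1{240}\min\Big\{(1-\alpha)p,\ \frac{(1-\alpha)p^2\alpha^2}{\log p}\Big\}\to\infty .$$

So (H1) holds.

*Range 4: $1-\alpha\le L/p$.* With high probability each vertex lies in at most $h=2L$ non-edges. The number $|\bar E|$ is binomial with $\binom p2$ trials. By Stirling's formula, each value in $(p,p+2h]$ has probability $O(p^{-1/2})$, uniformly in $\alpha$. With high probability, $|\bar E|>p$ therefore implies $|\bar E|>p+2h$.

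In that case each $G_{ij}$ has at least $p+1$ non-edges. After any three rows of $J_{G_{ij}}$ are deleted, at least $p-2$ remain. By Lemma C.1, the remaining matrix has full column rank $p-2$. By Lemma B.2, every vertex is firm. ∎

## D Sample Complexity Result

Let $\Phi_H(K',D')=K'^{-1}+D'$, defined on the parameters with graph $H$. Its image is $\mathcal M_H$. We use the fact that a nonempty semialgebraic set $S$ satisfies $\dim(\overline S\setminus S)<\dim S$, where $\overline S$ is the Euclidean closure [15, Proposition 2.8.13].

**Lemma D.1.** Put $r=p+\dim(H)$. The set $\overline{\mathcal M_H}\setminus\mathcal M_H$ has dimension less than $r$. For a Borel set $Z$, the preimage $\Phi_H^{-1}(Z)$ is Lebesgue null if and only if $Z\cap\mathcal M_H$ has zero $r$-dimensional Hausdorff measure.

*Proof.* By Lemma A.1, the maximal rank of the differential of $\Phi_H$ is $r$. Let $\Omega$ be the set of parameters with $D'\succ0$ at which this rank is attained. It is semialgebraic, open, dense and of full measure.

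By the constant rank theorem, $\Omega$ is covered by countably many open sets on which $\Phi_H$ is a submersion onto an $r$-dimensional manifold. This proves the equivalence with $\Phi_H(\Omega)$ in place of $\mathcal M_H$. The set $\Phi_H(\Omega)$ is semialgebraic of dimension $r$ and is dense in $\overline{\mathcal M_H}$. Its complement in $\overline{\mathcal M_H}$ thus has dimension less than $r$. Both claims follow. ∎

**Proof of Theorem 4.1.** If $\eta=0$, then $\Sigma^o\in\overline{\mathcal M_H}\setminus\mathcal M_H$ for some $H$ with $\dim(H)\le\dim(G)$. There are finitely many such sets, each of dimension less than $p+\dim(G)$. By Lemma D.1, their preimages under $\Phi_G$ are null. We also discard the null set on which $K$ is not generic.

The bound on $n$ gives $\epsilon_n<\eta/2\le1/2$. Apply Bernstein's inequality to products of standardized Gaussian variables, and take a union bound over the entries. This gives $\|\hat\rho-\rho\|_\infty\le\epsilon_n$ with probability at least $1-\tau$.

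On this event, every $H$ with $\rho\in\mathcal M_H$ passes. Any graph $H$ that passes has $\operatorname{dist}(\rho,\mathcal M_H)\le2\epsilon_n<\eta$. If also $\dim(H)\le\dim(G)$, the definition of $\eta$ gives $\rho\in\mathcal M_H$. By Lemma A.1, the passing graphs of least dimension are exactly those of the minimal explanations. ∎

## E Identifiability Result

**Proof of Theorem 2.2(a).** By Lemma A.1, it suffices to consider each of the finitely many $H$ with $\dim(H)=\dim(G)$. Let $Z$ be the set of matrices in $\mathcal M_H$ at which the rule omits $H$. By hypothesis, $\Phi_H^{-1}(Z)$ is null. Lemma D.1 for $H$ shows that $Z$ has zero Hausdorff measure in dimension $p+\dim(G)$. The same lemma for $G$ shows that $\Phi_G^{-1}(Z)$ is null. ∎

**Proof of Theorem 2.2(b).** Let $K$ be generic and $D\succ0$. We exhibit a second minimal explanation whenever one of the conditions fails.

Suppose $\operatorname{rank}J_G<p$. Near $K$, the restriction of $\pi$ to $\mathcal L_G$ has constant rank smaller than $\dim\mathcal L_G$. So there are matrices $K'\ne K$ in $\mathcal L_G$, arbitrarily close to $K$, with $\pi(K')=\pi(K)$. When close enough, such a $K'$ is positive definite with graph $G$, and $D'=\Sigma^o-K'^{-1}$ is a positive diagonal matrix.

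We may therefore assume $\operatorname{rank}J_G=p$. The columns indexed by $R$ are supported on $Q_G(R)$, so $|Q_G(R)|\ge|R|$.

If $|\bar E|\le p$, then $\dim(G)=\binom p2$, which is the largest possible value. Every explanation is then minimal, including the one with $D'=0$.

Finally, suppose $v$ has degree at most two. Since $c_v\ne0$, it has exactly two neighbors $a,b$, and they are not adjacent. Moving the noise at $v$ into the signal gives

$$K'=(\Sigma+D_{vv}e_ve_v^\top)^{-1}=K-\frac{D_{vv}}{1+D_{vv}K_{vv}}\,k_vk_v^\top ,$$

whose graph is $H=G+ab$. Column $v$ of $J_H$ is zero, so $\dim(H)\le(|E|+1)+(p-1)=\dim(G)$. This explanation is minimal as well. ∎
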